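# A Square-Root Law for Abort and Restart in Transformer Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that notices its own mistakes can try again, so it can afford to know less. We determine how much less. We work in the setting of Feng et al. (2026), where a graph is stored in the weights of a Transformer and an abort token triggers a restart. On random layered graphs with $B$ routes leaving each source, we prove that the best success rate attainable with $N$ non-embedding parameters and $K$ attempts is $\min\{1,\sqrt{NK/B}\}$, up to a factor subpolynomial in the number of nodes. For any fixed success rate, the resulting trade-off $NK\approx B$ is tight up to polylogarithmic factors. A one-layer, two-head Transformer that checks only its last transition attains the law for all $K$ at once. The matching impossibility result is unconditional. It holds at any depth, with a perfect external verifier, and when restarts are replaced by rollback or by beam or best-first search with local scores. On this task, $K$ attempts are therefore worth a factor $K$ in model size, and none of these searches gives a substantially better rate.

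## 1 Introduction

A language model can be made to plan more reliably by enlarging it or by giving it more attempts. The second option requires some way to recognise a failed attempt. Feng et al. (2026) show that the model can do this itself. They train a Transformer to find paths in a fixed graph and to emit an abort token `x` after an invalid transition, whereupon a harness restarts generation.

Their motivating claim is that recognising errors increases planning capacity. Their theory gives the cost of the detector but does not quantify the increase. They observe that $K$ attempts succeed with probability $1-(1-\pi)^K$ if one attempt succeeds with probability $\pi$. What remains unknown is how large a model of given size can make $\pi$, and on how many prompts. We ask:

*How much model capacity can aborting and restarting replace, and could a deeper model, a perfect verifier or a more elaborate search replace more?*

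We answer this for random layered graphs of degree two. If $B$ routes leave each source, then the optimal fraction of prompts solved with $N$ non-embedding parameters and $K$ attempts is

$$
\text{validity}\;\approx\;\min\Big\{1,\sqrt{NK/B}\Big\}. \tag{1}
$$

At one end of this trade-off, reliable single-shot planning needs embedding size about $\sqrt B$, unless the shared weights are themselves about large enough to hold the graph. At the other end, polylogarithmic embedding size suffices with about $B$ attempts. Equation (1) gives every point in between, as well as the success rate when the budget is too small.

We make three contributions. First, we construct a one-layer Transformer that attains (1) using only its own abort signal (Theorem 2). Second, we prove that no architecture can substantially exceed (1) under a broad class of forward search procedures (Theorem 3). This is the main result. Third, we show that the same quantity determines the best achievable log-loss, and that every near-minimiser of that loss needs a near-optimal number of attempts (Corollary 5).

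## 2 Related Work

ALPINE (Wang et al., 2024) introduced the path-finding model used here. Feng et al. (2026) added the abort token and the restart harness. They construct a planner with embedding size and feed-forward width $O(|V|)$, and prove a width lower bound for a one-hidden-layer detector. We reuse their two attention heads, which retrieve the target and the previous node. Our lower bound concerns the whole planner together with its search budget.

Exchanges between model size and repeated sampling have been measured by Brown et al. (2024), Snell et al. (2024) and Galanti et al. (2026). Schaeffer et al. (2025) and Levi (2026) obtain power laws for repeated sampling from the tail of a distribution of instance difficulties. We assume no such distribution: the exponent comes from the capacity constraint. Azarmehr et al. (2026) and He et al. (2026) analyse rewinding and beam search for a given generator, and the former show that rewinding can be exponentially faster than independent sampling. This is compatible with our result, because we optimise the weights for each search procedure.

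Ravfogel et al. (2026) prove a trade-off between embedding bits and shared bits for multi-hop factual recall. We use the same division of capacity. In our task the sequence of hops must be found, and the number of attempts is a third resource. Gokhale et al. (2026) bound the dimension of exact inner-product embeddings of reachability. Like them, we encode low-degree polynomials as inner products.

The closest techniques come from graph labelling. Our construction uses sampled versions of the two-hop labels of Cohen et al. (2003). Exact distance labels require $\Omega(\sqrt n)$ bits in sparse graphs (Gavoille et al., 2004), and Zhang et al. (2019) prove a corresponding bound for sparse random graphs. The idea of counting only the labels of a subset of nodes comes from this literature. Lenzen and Patt-Shamir (2013) count repeated routing attempts in a distributed lower bound, and Gerencsér and Harangi (2019) prove an analogous square-root decay of mutual information on regular trees. To our knowledge, no earlier result gives matching bounds jointly in capacity, search budget and success probability.

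## 3 Model and Method

Logarithms are to base two.

### 3.1 Transformer Architecture

The construction uses the one-layer architecture of Feng et al. Let $H_0$ be the sum of the token and positional embeddings, each of size $d$. Then

$$
\tilde H=H_0+\mathrm{MHA}(H_0),\qquad H_1=\tilde H+\mathrm{ReLU}(\tilde HW_1+b_1)W_2+b_2,
$$

and the logits are $H_1W^U$. Here MHA is causal softmax attention with two heads of size $d/2$, and the feed-forward network (FFN) has width $4d$.

The lower bound allows any depth, head count, activation and normalisation. Each node has an embedding vector and an unembedding vector in $\mathbb R^d$. The *size* $N$ counts all other parameters, and we assume $N\ge d^2$, as holds with a single attention layer. Each parameter has $O(\log n)$ bits, where $n$ is the number of nodes. Arithmetic may be exact. The architecture is fixed before the graph is drawn, while the weights may depend on the graph in any way.

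### 3.2 Path-Planning Task and Harness

Let $L\ge2$ be even, $B=2^L$ and $w\ge B$. The graph $G=(V,E)$ has layers $V_0,\dots,V_L$ of $w$ nodes each, so $n=(L+1)w$. The main case is $w=B$, where $B=\Theta(n/\log n)$.

For $1\le i\le L$ and $c\in\{0,1\}$, let $\sigma_{i,c}:V_{i-1}\to V_i$ be independent uniform bijections. The edges are the pairs $(v,\sigma_{i,c}(v))$. For a binary word $\omega$, write $v\omega$ for the node reached from $v$ by following the bijections that $\omega$ names. A *route* is a pair $(s,\omega)\in V_0\times\{0,1\}^L$.

The set $Q$ of prompts consists of all pairs $(s,t)\in V_0\times V_L$ such that $s$ reaches $t$. Given `s t`, a *draw* samples tokens until an end-of-line or `x`, subject to a limit of $L+2$ tokens. It is *valid* if it lists a path from $s$ to $t$ and then ends the line.

The restart harness makes at most $K$ draws and returns the first that does not abort. It performs no other check. The *validity* $\mathrm{Val}$ of a procedure is its probability of returning a path from $s$ to $t$ for a uniform prompt in $Q$.

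### 3.3 Forward Planners

A planner of *capacity* $(D,P)$ is a fixed randomised procedure. Its parameters $\theta$ consist of a label $\ell(v)\in\{0,1\}^D$ for each node and a shared string of $P$ bits. A Transformer has $D=O(d\log n)$ and $P=O(N\log n)$.

The *depth-$j$ view* of a prompt $(s,t)$ consists of the random coins, the shared string, the pair $(t,\ell(t))$, and the array $(s\omega,\ell(s\omega))_{|\omega|\le j}$.

**Definition.** A planner is *forward with breadth $K$* if, for $1\le j<L$, there is a list $\Lambda_j(s,t)\subseteq\{0,1\}^j$ with the following properties.

1. The list is a function of the depth-$j$ view and contains at most $K$ words.
2. Whenever the planner solves $(s,t)$, some $\omega$ with $s\omega=t$ satisfies $\omega_{1:j}\in\Lambda_j(s,t)$ for all $j$.

Such a planner may inspect all $2^j$ prefixes of length $j$ and use unlimited computation to decide which $K$ to pursue.

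A *local score* of a length-$j$ prefix is any function of that prefix and the depth-$j$ view. Examples are a value head, the abort logit, and the log-probability of the prefix when each step is normalised over the legal successors.

**Proposition 1.** *For any Transformer, the following procedures are forward with breadth $K$, even when they are given the true successors of each node and a perfect verifier for complete paths:*

- *(a) making $K$ independent draws and selecting among them by any rule, including the restart harness;*
- *(b) beam search or particle filtering that uses local scores to keep at most $K$ prefixes of each length;*
- *(c) best-first or depth-first search, ordered and pruned by local scores, that expands at most $K$ prefixes of each length;*
- *(d) sampling among the legal successors and a rollback token that erases the last node, entering at most $K$ distinct prefixes of each length.*

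The proof is in Appendix A.3.

## 4 Theory of Planning with Restarts

### 4.1 A One-Layer Planner That Guesses, Routes and Checks

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and every choice of the bijections. Let $d$ be even with $C\log^5n\le d\le n$, and put $m=\lfloor cd/\log^4n\rfloor$. There is a one-layer, two-head Transformer with embedding size $d$, size $O(d^2)$ and $O(\log n)$-bit integer weights such that:*

1. *After a prompt and any nodes $u_0,\dots,u_k$ with $1\le k\le L$, it emits `x` exactly when $(u_{k-1},u_k)\notin E$, except with probability $2^{-n}$.*
2. *On every prompt, a draw is valid with probability at least $\frac12\min\{1,m^2/(4B)\}$. It is invalid without aborting with probability at most $2^{-n}$.*
3. *For every $K\ge1$, the restart harness has $\mathrm{Val}\ge\frac18\min\{1,m\sqrt{K/B}\}$.*

The model guesses roughly the first $\log K$ steps. Suppose $2r$ steps remain, so that $2^r\approx\sqrt{B/K}$. The current node and the target are each connected to at most $2^r$ nodes in the layer halfway between them. We designate a fraction of about $m/2^r$ of that layer as hubs, and each embedding stores the $O(m)$ hubs connected to its node.

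The FFN intersects the two lists and steers through a common hub when there is one. In the last step the model writes the target, checks that transition, and aborts if it is not an edge. Storing hubs for every $r$ serves all budgets with the same weights. Appendix A.1 gives the details.

### 4.2 How Much Capacity Can Search Replace?

**Theorem 3.** *There is an absolute constant $C$ such that, for every $0<\delta<1$ and every forward planner with breadth $K\ge 1$ and capacity $(D,P)$, where $D\ge1$,*

$$
\mathbb E_G\max_\theta\mathrm{Val}\;\le\;(\log n)^{C/\delta}\Big(D\sqrt{K/B}+\frac Pw\Big)^{1-\delta}.
$$

Counting all parameters cannot prove this, because labels of $O(\log n)$ bits already describe the entire graph. We must instead limit how much of that information is available when a decision is made.

The solved routes into a target form a tree. If a target has many more than $\sqrt{KB}$ solved routes, its tree typically contains many *forks*, where several bundles of roughly $\sqrt{KB}$ routes merge. We sample sources and targets at rates that leave about one route per bundle and one bundle per edge. The sampled labels then have to predict many edges of the random bijections at one layer. A fork is cheap to name compared with the number of edges it predicts, so there can be only $O(D)$ forks per target, apart from the contribution of the shared string. The layer is chosen separately for each route, according to where its bundle forms. Appendix A.2 gives the proof.

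## 5 Consequences for Planning with the Abort Signal

### 5.1 The Exchange Rate Between Size and Attempts

Let $\mathrm{OPT}(N,K)$ be the supremum of $\mathbb E_G\max_\theta\mathrm{Val}$ over Transformers of size at most $N$ and forward procedures of breadth $K$. In this section $n$ is large and $C'\log^{10}n\le N\le B$, for a sufficiently large constant $C'$.

**Corollary 4 (Square-root law).** *For $1\le K\le B/N$,*

$$
\Omega\Big(\frac1{\log^4n}\Big)\sqrt{\frac{NK}B}\;\le\;\mathrm{OPT}(N,K)\;\le\;2^{O(\sqrt{\log n\log\log n})}\sqrt{\frac{NK}B}.
$$

*For fixed $0<\alpha<1$, the least $K$ with $\mathrm{OPT}(N,K)\ge\alpha$ is $(B/N)(\log n)^{\pm O(1)}$. Both guarantees of success are attained by one layer with the restart harness.*

*Proof.* For achievability, use parts 3 and 2 of Theorem 2 with $d=\Theta(\sqrt N)$. For the converse, $d\le\sqrt N$ and $N\le B\le w$ give

$$
B^{-1/2}\le D\sqrt{K/B}+P/w\le O(\log n)\sqrt{NK/B}.
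$$

Apply Theorem 3 with $\delta=\sqrt{\log\log n/\log n}$ for the first claim and with $\delta=1/2$ for the second. ∎

The detector in Theorem 2 consists of six ReLU units. Up to the stated factors, it is as useful as a perfect verifier combined with any procedure in Proposition 1.

### 5.2 Minimising Log-Loss Gives a Near-Optimal Retry Budget

Let $\pi_\theta(s,t)$ be the probability of a valid draw, and define

$$
\mathcal L(\theta)=\mathbb E_{(s,t)\in Q}\log\frac1{\pi_\theta(s,t)}.
$$

When a prompt has a unique path, its term is the summed next-token loss on the correct answer.

**Corollary 5.** *Fix the one-layer architecture of size $N$. With probability $1-O(1/\log n)$ over $G$,*

$$
\min_\theta\mathcal L(\theta)=\log(B/N)\pm O(\log\log n).
$$

*On the same event, every $\theta$ within $O(\log\log n)$ of the minimum has validity at least $0.99$ with $(B/N)(\log n)^{O(1)}$ draws, provided that exactly the invalid draws are rejected.*

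Thus the generator does not have to be optimised for the harness to reach the threshold of Corollary 4. The proof is in Appendix A.4.

## 6 Conclusion

On random layered graphs, optimal planning performance depends on non-embedding size and search breadth essentially through their product, and it grows as the square root of that product. One layer, a check of the last transition and a restart are enough to attain this rate.

These results concern what finite-precision weights can represent. They do not show that gradient descent finds those weights. They also measure the value of rejecting a failed attempt however the failure is recognised; the abort token makes an external check unnecessary.

Some restriction on search is needed. If labels list predecessors and the planner may also explore backwards from the target, then $O(\sqrt B)$ label reads suffice with $D=O(\log n)$. We leave open whether (1) holds for forward exploration that uses deep failed branches to choose among shallow ones, as with value backups or failed attempts kept in context.

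## Appendix A: Theoretical Analysis

### A.1 Construction and Proof of Theorem 2

Number the nodes $1,\dots,n$. For $u\notin V_L$, let $c^-(u)\le c^+(u)$ be its two successors, which may coincide. For $u\in V_L$, set $c^\pm(u)=0$. We choose $c$ small and then $C$ large, so that $\log n\le m\le n$.

**Hubs.** Fix one reference path for each prompt. For $1\le r\le L/2$, colour the nodes of $V_{L-r}$ independently and uniformly with $\lceil2^r/m\rceil$ colours. Consider the following subsets of $V_{L-r}$:

- the ancestors of each target;
- the descendants of each node in layers $L-2r,\dots,L-r-1$.

There are at most $n$ such sets, each of size at most $2^r$. A given colour appears in a given set at most $m$ times in expectation. By a Chernoff bound, it appears more than $6m$ times with probability at most $2^{-6m}\le n^{-6}$. We can therefore fix a colouring in which this never happens.

Let the hub set $\mathcal H_r$ be the colour class that meets the most reference paths. It meets at least a fraction

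$$
1/\lceil2^r/m\rceil\ \ge\ \tfrac12\min\{1,m2^{-r}\} \tag{2}
$$

of them. If $2^r\le m$, it meets all of them.

**Tables.** For $u\notin V_L$, let $\mathrm{Out}(u)$ contain the successors of $u$ and, for every $r$, the members of $\mathcal H_r$ that $u$ reaches in $1$ to $r$ steps. Let $\mathrm{Out}^+(u)$ consist of those members that are equal to or reachable from $c^+(u)$. The rest form $\mathrm{Out}^-(u)$, and they are equal to or reachable from $c^-(u)$.

For a target $t$, choose one path to $t$ from each hub that reaches it. Let $\mathrm{In}(t)$ contain $t$ and all nodes on these paths. All the sets just defined have size $O(m\log^2n)$. Put

$$
y(u,t)=|\mathrm{Out}^+(u)\cap\mathrm{In}(t)|-|\mathrm{Out}^-(u)\cap\mathrm{In}(t)|\ \in[-n,n].
$$

**The ideal policy.** The policy first writes $s$. At a node $u$ in layers $0,\dots,L-2$, it moves to $c^+(u)$ if $y>0$, to $c^-(u)$ if $y<0$, and to a uniform successor if $y=0$. At layer $L-1$ it writes $t$. It then ends the line if the last transition is an edge, and aborts otherwise. Every non-aborting draw is valid.

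Call $u$ *guided* if $\mathrm{Out}(u)\cap\mathrm{In}(t)\ne\emptyset$. We claim that the policy always succeeds from a guided node. If $u\in V_{L-1}$ is guided, then $(u,t)\in E$. At an earlier guided node, the chosen successor $u'$ equals or reaches some $v\in\mathrm{Out}(u)\cap\mathrm{In}(t)$. This also holds when $y=0$, since both signed intersections are then nonempty. If $v\ne u'$, then $v$ is a hub and lies in $\mathrm{Out}(u')$. If $v=u'$, then $u'$ has a successor in $\mathrm{In}(t)$. In either case $u'$ is guided, which proves the claim.

If the reference path meets $\mathcal H_r$, its node in layer $L-2r$ is guided. Until the policy first reaches a guided node, it follows this path with probability at least $1/2$ per step. Hence

$$
\pi(s,t)\ge2^{2r-L}. \tag{3}
$$

Taking $r=\min\{L/2,\lfloor\log m\rfloor\}$ gives $\pi\ge\min\{1,m^2/(4B)\}$ on every prompt.

For $K\le B$, take the least $r\ge1$ with $2^{L-2r}\le K$. Either $r=1$, in which case $2^r\le m$, or $2^{-r}>\frac12\sqrt{K/B}$. By (2) and (3), the ideal harness has validity at least

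$$
\tfrac14(1-1/\mathrm e)\min\{1,m\sqrt{K/B}\}. \tag{4}
$$

**Embedding.** Hash $V$ uniformly into $m$ buckets. By Chernoff and union bounds, some hash function puts at most $g=O(\log^2n)$ members of each set $\mathrm{Out}^\pm(u)$ or $\mathrm{In}(t)$ in any one bucket. Store each set in an $m\times g$ array. Pad Out-arrays with $-1$ and In-arrays with $-2$.

The embedding of $u$ contains $u$, $c^\pm(u)$, its three arrays, and the five coefficients of

$$
\psi_u(v)=-4n^2\,(v-c^-(u))^2(v-c^+(u))^2.
$$

For $u\in V_{L-1}\cup V_L$, use empty Out-arrays and $\psi_u=0$ instead. Non-targets have empty In-arrays.

The embedding of position $\nu\ge1$ contains $1$, $\nu$, $\nu^2$, and the indicators $\phi_2,\phi_{L+2},\phi_{L+3},\phi_{\ge4}$ of the conditions $\nu=2$, $\nu=L+2$, $\nu=L+3$ and $\nu\ge4$. All these quantities occupy separate coordinates.

**Heads.** At query position $\nu$, the unscaled scores of key position $\nu'$ are $n^2\mathbf 1[\nu'=2]$ for head 1 and $n^2(2\nu'(\nu-1)-\nu'^2)$ for head 2. For $\nu\ge2$, their unique maximisers are $2$ and $\nu-1$. After division by $\sqrt{d/2}$, each maximiser leads by at least $n$.

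Head 1 copies $t$ and its In-array. Head 2 copies the previous token $p$ and $c^\pm(p)$. Both write to unused coordinates. We first treat attention as exact.

**Feed-forward network.** For integers $a,b$,

$$
\mathbf 1[a=b]=\mathrm{ReLU}(a-b+1)-2\,\mathrm{ReLU}(a-b)+\mathrm{ReLU}(a-b-1).
$$

Let $u$ be the current node. Comparing all pairs of cells in corresponding buckets computes $y$ with $6mg^2$ units. Six more units compute the detector

$$
\chi=\mathbf 1[u=c^-(p)]+\mathbf 1[u=c^+(p)].
$$

Two more compute

$$
f=\mathrm{ReLU}\big(p-n(1-\phi_2)\big)+\mathrm{ReLU}\big(t-n(1-\phi_{L+2})\big)=\phi_2\,p+\phi_{L+2}\,t.
$$

The FFN writes $y$, $\chi$ and $f$ to unused coordinates. The construction needs $O(mg)$ coordinates and $O(mg^2)$ units, which fit when $c$ is small.

**Output.** The following scores are linear in the residual stream:

$$
\begin{aligned}
z_v&=\psi_u(v)+yv+2fv-(\phi_2+\phi_{L+2})v^2\qquad(v\in V),\\
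z_{\mathrm{end}}&=2n^2(2\phi_{L+3}-1),\\
z_{\mathtt x}&=4n^2(2\phi_{\ge4}-2\chi-1).
\end{aligned}
$$

Choose $W^U$ so that the logits are $n^2z$. Node scores never exceed $2n^2$. At $\nu\ge4$, the abort token is therefore the unique maximiser after a non-edge. After an edge, and at $\nu<4$, it scores below the end-of-line token.

Along a run of the ideal policy, the remaining cases are as follows.

- At $\nu=2$, we have $z_v=s^2-(v-s)^2$, so $s$ wins.
- At $3\le\nu\le L+1$, the successors score $y\,c^\pm(u)\in[-n^2,n^2]$. Every other token scores at most $-2n^2$.
- At $\nu=L+2$, we have $z_v=t^2-(v-t)^2$, so $t$ wins.
- At $\nu=L+3$, all nodes score $0$, so the end-of-line token wins unless the model aborts.

The maximisers are thus exactly the choices of the ideal policy. All scores are integers, so every other logit is lower by at least $n^2$.

**Finite attention scores.** Each head puts mass at most $(L+3)\mathrm e^{-n}$ on unintended positions. All weights and dimensions are $n^{O(1)}$ and ReLU is 1-Lipschitz, so each logit changes by at most $n^{O(1)}\mathrm e^{-n}$.

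For large $n$, this proves part 1 and puts a whole draw within total variation distance $2^{-n}$ of an ideal draw. Part 2 follows. For $K\le B$, the harness loses at most $n2^{-n}$ relative to (4), which proves part 3. For $K>B$, part 3 follows because validity is nondecreasing in $K$. ∎

### A.2 Lower Bound: Proof of Theorem 3

Put $\eta=D\sqrt{K/B}+P/w$. We may assume $\eta<1$, and hence $K<B$.

We use one fact twice. Two distinct words of equal length, followed from the same node, end at the same node with probability exactly $1/w$. Indeed, at the last position where they differ they use independent bijections, and afterwards they use the same bijections.

*Step 1: number of prompts.*

There are $wB$ routes. The expected number of unordered pairs of routes with the same endpoints is $\binom B2\le wB/2$. Hence $\mathbb E|Q|\ge wB/2$.

Swapping two values of one bijection changes at most $B$ routes, so it changes $|Q|$ by at most $B$. Exposing the $2Lw$ values one at a time therefore gives a martingale with increments bounded by $B$. Azuma's inequality yields

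$$
\Pr[\,|Q|<wB/4\,]\le\mathrm e^{-w/(64L)}\le64L/w\le64L\eta. \tag{5}
$$

Let $\theta(G)$ maximise validity, and fix the planner's coins. For each solved prompt, select exactly one route whose prefixes lie in all the lists $\Lambda_j(s,t)$. Call the resulting set $\mathcal R$. It is a function of $G$, and its routes into any one target have distinct sources. By (5), it suffices to bound $\mathbb E|\mathcal R|/(wB)$ uniformly over the coins.

*Step 2: tails and forks.*

A *tail at layer $i$* is a pair $z=(t,\omega)\in V_L\times\{0,1\}^{L-i}$. It describes the unique walk that follows $\omega$ and ends at $t$. The set of such pairs does not depend on $G$. A tail *extends* a tail at a later layer if they have the same target and the latter's word is a suffix of its own.

The *load* $\lambda(z)$ is the number of routes in $\mathcal R$ that end with $z$. At layer $i$, loads are at most $2^i$ and sum to $|\mathcal R|$.

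Fix an integer $h\ge1$ and set

$$
\kappa=4+\lceil\log(wB)\rceil,\qquad k=8\kappa,\qquad a^*=2^{h+2}\sqrt{KB},\qquad i^+=\min\{i+h,L\}.
$$

An *$(i,a)$-fork* is a tail at layer $i^+$ that has at least $k$ extensions at layer $i$, each of load at least $a$. Let $F_{i,a}$ be the set of these forks.

**Lemma 6.** *If $0\le i<L$ and $a^*\le a\le2^i$, then $\mathbb E|F_{i,a}|\le3Dw+PB/a$.*

*Proof.* Write $F=F_{i,a}$.

**Sampling.** Let $j$ be the least integer with $2^j\ge2^{i^++1}K/a$. Since $2^{h+2}K\le a\le2^i$, we have $1\le j\le i$. Also $2^j<2^{i^++2}K/a$.

Draw two sets, independently of each other and of $G$. Let $S$ be a uniform subset of $V_0$ of size $\lceil w/a\rceil\le2w/a$. Let $T$ contain each target independently with probability $\tau=2^{i-L}$. For $t\in T$, define

$$
U_t=\{s\omega\omega' : s\in S,\ \omega\in\Lambda_j(s,t),\ \omega'\in\{0,1\}^{i-j}\}\subseteq V_i.
$$

Here the list rule is applied to the view of $(s,t)$ whether or not $s$ reaches $t$, with the empty list on any view where it is undefined. By the choice of $j$,

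$$
|U_t|\le|S|\,K\,2^{i-j}\le w\,2^{i-i^+}. \tag{6}
$$

Condition on $S$, $T$, and all bijections except $\sigma_{i+1,0}$ and $\sigma_{i+1,1}$. Since $j\le i$, the family $U=(U_t)_{t\in T}$ is now determined by the shared string, the labels of $T$, and the labels of nodes within $j$ forward steps of $S$. As the parameters vary, $U$ therefore ranges over a fixed collection of at most $2^M$ families, where

$$
M=P+D\big(|T|+2^{j+1}|S|\big).
$$

**Few edges can be predicted.** The *port* of a tail at layer $i$ is the pair $\rho=(v,c)$, where $v\in V_{i+1}$ is its second node and $c$ is its first letter. Ports are fixed by the conditioning. The first node of the tail, $\sigma_{i+1,c}^{-1}(v)$, is still random.

Fix a family $U$ in the collection and a set $Y$ of tails at layer $i^+$ with targets in $T$. Let $W_\rho$ be the union of the sets $U_t$ over all layer-$i$ tails $(t,\omega)$ that have port $\rho$ and extend a member of $Y$. Each member of $Y$ has $2^{i^+-i}$ extensions, so (6) gives

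$$
\sum_\rho|W_\rho|\le w|Y|.
$$

Say that $\rho=(v,c)$ is *hit* if $\sigma_{i+1,c}^{-1}(v)\in W_\rho$. Let $X(Y,U)$ be the number of ports that are hit.

Any $b$ prescribed values of a uniform bijection occur with probability at most $1/[w(w-1)\cdots(w-b+1)]\le(\mathrm e/w)^b$. Thus all ports in a set $I$ are hit with probability at most $\prod_{\rho\in I}(\mathrm e|W_\rho|/w)$. Summing over $I$ gives

$$
\mathbb E\,2^{X(Y,U)}\le\prod_\rho\Big(1+\frac{\mathrm e|W_\rho|}w\Big)\le\mathrm e^{\mathrm e|Y|}\le2^{4|Y|}.
$$

There are at most $wB$ tails at layer $i^+$. By Jensen's inequality,

$$
\begin{aligned}
\mathbb E\max_{Y,U}\big(X(Y,U)-\kappa|Y|\big)
&\le\log\sum_{Y,U}2^{(4-\kappa)|Y|}\\
&\le M+wB\log\Big(1+\frac1{wB}\Big)\le M+2.
\end{aligned}
$$

The maximum covers choices of $Y$ and $U$ that depend on the whole graph. Take $Y$ to be the forks with targets in $T$, and take the family $U$ produced by $\theta(G)$. Write $X^*$ for the resulting number of hits. Removing the conditioning, we obtain

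$$
\mathbb EX^*\le\kappa\tau\,\mathbb E|F|+\mathbb EM+2. \tag{7}
$$

**Forks predict many edges.** Now fix $G$ and average over $S$ and $T$. Let $Z_\rho$ be the set of layer-$i$ tails that have port $\rho$, have load at least $a$, and extend a fork. Let $g_\rho$ be the number of distinct targets among them.

Let $J$ count the unordered pairs of distinct layer-$i$ tails with the same port and the same target. Then

$$
\sum_\rho g_\rho\ge\sum_\rho|Z_\rho|-J\ge k|F|-J.
$$

There are $2w$ ports, each with $2^{L-i-1}$ tails. By the collision probability above,

$$
\mathbb E_GJ=2\binom{2^{L-i-1}}2\le(B/a)^2\le w.
$$

Since $\tau g_\rho\le1/2$, the set $T$ contains the target of some tail in $Z_\rho$ with probability $1-(1-\tau)^{g_\rho}\ge\tau g_\rho/2$. Given such a $T$, fix one such tail, with target $t$. Its routes have at least $a$ distinct sources, so $S$ contains one of them with probability at least $1-1/\mathrm e>1/2$.

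In that event, the length-$j$ prefix of the corresponding route lies in its list. The first node of the tail therefore lies in $U_t$, and $\rho$ is hit. Summing over ports and averaging over $G$ gives

$$
\mathbb EX^*\ge\frac\tau4\big(k\,\mathbb E|F|-w\big). \tag{8}
$$

**Comparison.** Since $k=8\kappa$, inequalities (7) and (8) imply

$$
\kappa\,\mathbb E|F|\le\frac w4+\frac2\tau+\frac{\mathbb EM}\tau.
$$

We have $1/\tau\le B/a\le w/8$. The bounds on $2^j$ and $|S|$, together with $a\ge a^*$, give

$$
\frac{\mathbb EM}\tau\le\frac{PB}a+Dw+16\cdot2^h\,Dw\,\frac{KB}{a^2}\le\frac{PB}a+2Dw.
$$

The lemma follows because $D\ge1$ and $\kappa\ge1$. ∎

*Step 3: assigning routes to forks.*

This step is deterministic. Fix an integer $q\ge1$ and a real number $\beta\ge1$. Set

$$
\gamma=8kL^2,\qquad h=\lceil\log(\gamma\beta)\rceil,\qquad A=4L\gamma^qa^*.
$$

For a route in $\mathcal R$, let $1=\lambda_0\le\lambda_1\le\dots\le\lambda_L$ be the loads of its tails. We set aside three kinds of routes.

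- A route is *small* if $\lambda_L\le A$. There are at most $wA$ small routes.
- A route is *thin* if $\lambda_i\le\beta^{-q}2^i$ for some $i\ge1$. Layer $i$ has $w2^{L-i}$ tails, so there are at most $L\beta^{-q}wB$ thin routes.
- A route *jumps* if $\lambda_{i+1}>4L\lambda_i$ for some $i$. Of the two extensions of a tail $z$ at layer $i+1$, at most one has load below $\lambda(z)/(4L)$. Summing over $z$ and $i$ shows that at most $|\mathcal R|/4$ routes jump.

Consider any other route. Let $i_0$ be the first layer with $\lambda_{i_0}\ge a^*$. This layer exists because the route is not small, and $\lambda_{i_0}\le4La^*$ because the route does not jump. Define $i_{r+1}=i_r^+$.

We claim that $\lambda_{i_{r+1}}>\gamma\lambda_{i_r}$ for some $0\le r<q$. Otherwise $\lambda_{i_q}\le\gamma^q\lambda_{i_0}$. If $i_q=L$, the route is then small. If $i_q<L$, then $i_q=i_0+qh$ and

$$
\lambda_{i_q}\le\gamma^q2^{i_0}\le\beta^{-q}2^{i_q},
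$$

so the route is thin. Both cases are excluded, which proves the claim.

Take the first such $r$ and put $i=i_r$. Then $i<L$ and $a^*\le\lambda_i\le A$. Assign the route to the pair $(i,a)$, where $a\in\{a^*,2a^*,4a^*,\dots\}$ satisfies $a\le\lambda_i<2a$. Every pair used has $a\le\min\{A,2^i\}$, and there are at most $L^2$ such pairs.

Fix a pair $(i,a)$ and a tail $z$ at layer $i^+$ that carries a route assigned to this pair. Then $\lambda(z)>\gamma a$. There are two cases.

- If $z$ is not an $(i,a)$-fork, its assigned routes use fewer than $k$ extensions, each of load below $2a$. They number less than $2ka<\lambda(z)/(4L^2)$. Over all tails and pairs, this accounts for at most $|\mathcal R|/4$ routes.
- If $z$ is an $(i,a)$-fork, it has at most $2^h$ extensions, and so carries at most $2^{h+1}a$ assigned routes.

Combining all cases, and summing over the pairs with $a\le\min\{A,2^i\}$,

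$$
\frac{|\mathcal R|}2\le wA+L\beta^{-q}wB+\sum_{(i,a)}2^{h+1}a\,|F_{i,a}|. \tag{9}
$$

*Step 4: choosing the parameters.*

Take expectations in (9) and apply Lemma 6:

$$
\frac{\mathbb E|\mathcal R|}{2wB}\le\frac AB+L\beta^{-q}+2^{h+1}L^2\Big(\frac{3DA}B+\frac Pw\Big).
$$

Here $A/B=16L\gamma^q2^h\sqrt{K/B}$, $\;2^h<2\gamma\beta$ and $\gamma=O(\log^3n)$. The right-hand side is therefore at most

$$
L\beta^{-q}+(\log n)^{O(q)}\beta^2\eta.
$$

Choose $\beta=\eta^{-1/(q+2)}$ and $q=\lceil2/\delta\rceil$. The bound becomes

$$
(\log n)^{O(q)}\eta^{q/(q+2)}\le(\log n)^{O(1/\delta)}\eta^{1-\delta}.
$$

Finally, averaging over the coins and using (5) gives

$$
\mathbb E_G\max_\theta\mathrm{Val}\le64L\eta+\frac{4\,\mathbb E|\mathcal R|}{wB}\le(\log n)^{O(1/\delta)}\eta^{1-\delta}.\qquad∎
$$

### A.3 Search Procedures: Proof of Proposition 1

The hidden states on a prefix depend only on the shared parameters and the embeddings of its tokens. The logit of a successor depends in addition on that successor's unembedding vector.

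(a) Include in the coins an independent Gumbel variable for every draw, position and token. Softmax sampling selects the token that maximises its logit plus this variable. Define a restricted draw that starts at $s$ and maximises only over the legal successors, choosing letter $0$ when they coincide. Its first $j$ steps are determined by the depth-$j$ view. A valid unrestricted draw agrees with its restricted draw, because an overall maximiser that is a successor also maximises among the successors. Let $\Lambda_j$ list the length-$j$ prefixes of the $K$ restricted draws.

(b) Let $\Lambda_j$ be the set of prefixes kept at length $j$. By induction on $j$, it is determined by the depth-$j$ view.

(c) Fix a tie-breaking order on words. Run the search without a budget on the prefix tree truncated at depth $j$, and let $\Lambda_j$ list the first $K$ length-$j$ prefixes selected for expansion. This run uses only the depth-$j$ view. In the real search, deeper expansions neither add prefixes of length at most $j$ nor change their scores. The length-$j$ prefixes that it expands therefore form an initial segment of the same sequence.

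(d) Give each prefix its own sequence of coins, one for each visit. Run the procedure without a budget, forcing an immediate rollback at depth $j$. Let $\Lambda_j$ list the first $K$ distinct length-$j$ prefixes entered. This run again uses only the depth-$j$ view. Deleting the excursions below depth $j$ from the real run leaves an initial segment of this run. ∎

### A.4 Log-Loss: Proof of Corollary 5

Apply Theorem 3 with $\delta=1/2$ to independent draws with a perfect verifier, for each $K\in\{1,2,4,\dots,B\}$. By Markov's inequality and a union bound, with probability $1-O(1/\log n)$,

$$
\mathrm{Val}\le(\log n)^{O(1)}(NK/B)^{1/4}
$$

for all these $K$ and all $\theta$. Fix a graph for which this holds.

For a uniform prompt, put $Z=\log(1/\pi_\theta(s,t))$, and let $\Delta=\log(B/N)$. If $Z\le z$, then $2^{\lceil z\rceil}$ draws succeed with probability at least $1/2$. Hence, for $0\le z\le\Delta$,

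$$
\Pr[Z\le z]\le\min\big\{1,\ (\log n)^{O(1)}2^{(z-\Delta)/4}\big\}.
$$

Integrating over $z$ gives $\mathbb E(\Delta-Z)_+=O(\log\log n)$. Thus $\mathcal L(\theta)\ge\Delta-O(\log\log n)$ for every $\theta$. Part 2 of Theorem 2 supplies parameters with $\mathcal L\le\Delta+O(\log\log n)$, which proves the first claim.

For any near-minimiser,

$$
\mathbb E(Z-\Delta)_+=\mathcal L(\theta)-\Delta+\mathbb E(\Delta-Z)_+=O(\log\log n).
$$

By Markov's inequality, at least $99.5\%$ of prompts satisfy $1/\pi_\theta\le R$, for some $R=(B/N)(\log n)^{O(1)}$. With $\lceil6R\rceil$ draws, validity is at least $0.995(1-\mathrm e^{-6})>0.99$. ∎
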